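# A Short Proof that Spectral-Norm Preservers Are Orthogonal Equivalence Transformations

Claude

*Autonomous unpublished manuscript*

## Abstract

The POET training algorithm of Qiu et al. is motivated by a theorem of Li and Tsing: for $m\neq n$, a linear map on real $m\times n$ matrices that preserves the largest singular value has the form $W\mapsto RWP$ with $R$ and $P$ orthogonal. The short proofs known to us reduce this statement to the classification of rank-one preservers, which then needs a proof of its own. We give a self-contained proof built on two identities. A trace identity shows that the map is a Euclidean isometry. Cancelling two linear factors from a second identity then produces $R$ and $P$. The same argument covers square matrices, complex matrices and Schatten norms.

## 1 Introduction

POET [12] trains a neural network while keeping the singular values of its weight matrices fixed. It does so by learning two orthogonal matrices that multiply a frozen weight matrix from the left and from the right. The main theorem stated in [12] says that, for non-square matrices, no other linear map preserves even the largest singular value. It is quoted there without proof from Li and Tsing [10], who treat all unitarily invariant norms.

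The statement is elementary, so *what stands in the way of a proof in a few lines?* The usual arguments have two costs.

- **Detecting rank one.** One first shows that rank-one matrices are preserved. This is done through duality and extreme points, or through invariant inner products of bounded groups.
- **Classifying rank-one preservers.** One then invokes the theorem of Marcus and Moyls [11], in its version for general fields [15]. Most of the structural work is inside this citation.

We replace each stage by one identity.

- **A trace identity.** The matrices of the map and of its inverse both have rows of length at most one. Expanding a single square shows that they are transposes of each other.
- **Corner cancellation.** A rank-one matrix multiplied by its corner entry equals its first column times its first row. For the image of $xy^\top$, the corner entry is a product of two linear forms, and cancelling them gives the theorem.

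The contributions of this note are:

- A complete proof of Theorem 1 of [12] that uses no preserver theorem, convexity or group theory (Section 3).
- As a supplement, a short proof of the expressiveness lemma of [12] that also removes a logarithmic factor (Section 4 and Appendix A).

## 2 From Spectrum Preservation to Norm Preservation

Write $\sigma_1(W)\ge\sigma_2(W)\ge\cdots$ for the singular values of $W$. An orthogonal equivalence transformation $W\mapsto RWP$ preserves all of them, and so does transposition. The converse needs only the first singular value.

**Theorem 1** (Li and Tsing [10]; Theorem 1 of [12]). *Let $\mathcal T:\mathbb R^{m\times n}\to\mathbb R^{m\times n}$ be linear, with $\sigma_1(\mathcal T(W))=\sigma_1(W)$ for every $W$. If $m\ne n$, there are $R\in O(m)$ and $P\in O(n)$ such that*
$$\mathcal T(W)=RWP\quad\text{for every }W.$$
*If $m=n$, the only further possibility is $\mathcal T(W)=RW^\top P$ with $R,P\in O(n)$.*

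The square case is not stated in [12], but it requires no additional work.

## 3 Orthogonal Equivalence via Corner Cancellation

### 3.1 General Setup

Let $\langle A,B\rangle=\operatorname{Tr}(A^\top B)$ be the Frobenius inner product, with norm $\|\cdot\|_F$. The matrix units $E_{ij}$ form an orthonormal basis. We use three elementary facts.

**(F1)** We have $|W_{ij}|\le\sigma_1(W)\le\|W\|_F$. The second inequality is an equality exactly when $\operatorname{rank}W\le1$, because $\|W\|_F^2=\sum_k\sigma_k(W)^2$.

**(F2)** If $\operatorname{rank}Z\le1$, then $Z_{11}Z_{ij}=Z_{i1}Z_{1j}$ for all $i,j$.

**(F3)** A nonzero linear form that divides a product of two polynomials divides one of them. To see this, change coordinates so that the form is a variable, set that variable to zero, and recall that a product of nonzero polynomials is nonzero.

### 3.2 Overall Proof

If $m=1$ or $n=1$, then $\sigma_1$ is the Euclidean norm and Theorem 1 is immediate. Assume $m,n\ge2$.

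**Step 1: The trace identity.** Since $\mathcal T$ preserves a norm, it is invertible, and $\mathcal T^{-1}$ preserves the same norm. Let $M$ be the $mn\times mn$ matrix of $\mathcal T$ in the basis $E_{ij}$. By (F1),
$$|\mathcal T(W)_{ij}|\le\sigma_1(\mathcal T(W))=\sigma_1(W)\le\|W\|_F\quad\text{for every }W,$$
so each row of $M$ has length at most $1$. The same holds for $M^{-1}$. Therefore
$$\|M^\top-M^{-1}\|_F^2=\|M\|_F^2+\|M^{-1}\|_F^2-2\operatorname{Tr}(MM^{-1})\le mn+mn-2mn=0.\tag{1}$$
Thus $\mathcal T$ and $\mathcal T^{-1}$ preserve the Frobenius inner product. They also preserve $\sigma_1$, so by (F1) they preserve rank one.

**Step 2: The corner identity.** Write $\mathcal T^{-1}(E_{11})=uv^\top$ with unit vectors $u,v$. For $x\in\mathbb R^m$ and $y\in\mathbb R^n$, put
$$Z=\mathcal T(xy^\top),\qquad f=u^\top x,\qquad g=v^\top y.$$
Let $a$ be the first column of $Z$ and $r^\top$ its first row. The entries of $Z$ are bilinear forms in $(x,y)$. By Step 1, $Z$ has rank at most one and $Z_{11}=\langle xy^\top,uv^\top\rangle=fg$. So (F2) gives the polynomial identity
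$$fg\,Z=a\,r^\top.\tag{2}$$

**Step 3: Cancellation.** The form $f$ divides every product $a_ir_j$. By (F3), it divides all entries of $a$ or all entries of $r$. The same is true of $g$.

Suppose both divide $a$. They involve different variables, so $fg$ divides $a$, and by degree $a$ is $fg$ times a constant vector. The matrices $xy^\top$ span $\mathbb R^{m\times n}$, so the first columns of all $\mathcal T(W)$ lie on one line. This contradicts surjectivity. In the same way, $f$ and $g$ cannot both divide $r$. Hence
$$Z=(a/g)(r/f)^\top\qquad\text{or}\qquad Z=(a/f)(r/g)^\top,$$
where the quotients are polynomial. A bilinear form divided by $g$ is a linear form in $x$, and one divided by $f$ is a linear form in $y$. So there are constant matrices $R,P$ for which one of the following holds identically:
$$\mathcal T(xy^\top)=(Rx)(P^\top y)^\top\qquad\text{or}\qquad\mathcal T(xy^\top)=(Ry)(P^\top x)^\top.\tag{3}$$

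**Step 4: Orthogonality.** At $(x,y)=(u,v)$ we have $f=g=1$ and $Z=E_{11}$, so both factors in (3) are unit vectors there. For all $x,y$, the product of their lengths is $\|Z\|_F=\|x\|\|y\|$. Setting $y=v$, and then $x=u$, shows that $R$ and $P^\top$ preserve length.

In the first case of (3), this means $R\in O(m)$ and $P\in O(n)$, and linearity gives $\mathcal T(W)=RWP$. In the second case, $R:\mathbb R^n\to\mathbb R^m$ and $P^\top:\mathbb R^m\to\mathbb R^n$ are both injective. Then $m=n$, both matrices are orthogonal, and $\mathcal T(W)=RW^\top P$. ∎

## 4 Discussions and Further Insights

**Comparison with existing proofs.** Table 1 lists what a self-contained proof must establish along each of the two shortest routes known to us. The duality route is folklore. The invariance route is used by Johnston [6, Section 5] for a family of related norms.

| Route | Reaching rank one | Producing $R$ and $P$ |
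|---|---|---|
| Duality | Pass to the adjoint, identify the dual of the spectral norm, and find the extreme points of its unit ball | Rank-one preserver theorem |
| Invariance | Construct an inner product invariant under the isometry group, and identify it by irreducibility | Rank-one preserver theorem |
| This note | Expand the square in (1) | Cancel $f$ and $g$ in (2) |

*Table 1: Ingredients of three proofs. Each ends with a short check of orthogonality.*

The standard proof of the rank-one preserver theorem has three stages. It classifies the subspaces consisting of matrices of rank at most one, determines how the map moves the two families of maximal such subspaces, and shows that the maps induced on different subspaces agree up to scalars. None of these stages occurs in Section 3. Step 1 supplies the factorization $Z_{11}=fg$ in advance, and (2) treats all $x$ and $y$ at once, so there are no local choices to reconcile.

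**Schatten norms and complex matrices.** Steps 2–4 use only the conclusions of Step 1. Suppose $\mathcal T$ preserves $\|W\|_p=(\sum_k\sigma_k(W)^p)^{1/p}$, where $1\le p<\infty$ and $p\ne2$. We still have $\|W\|_p=\|W\|_F$ exactly when $\operatorname{rank}W\le1$.

For $p>2$, the inequalities in (F1) hold with $\|\cdot\|_p$ in place of $\sigma_1$, so Step 1 is unchanged. For $p<2$, the estimate $\|\mathcal T^{\pm1}(E_{ij})\|_F\le\|\mathcal T^{\pm1}(E_{ij})\|_p=1$ bounds the columns of $M^{\pm1}$, and (1) follows again. The conclusion of Theorem 1 therefore holds for these norms too.

For complex-linear maps on complex matrices, use $M^*$ in (1) and take $f=u^*x$ and $g=v^*y$. The same proof then gives unitary $R$ and $P$. These extensions are known results [2, 3, 10].

**Expressiveness of stochastic primitives.** POET builds its orthogonal matrices from small random blocks. Call an orthogonal matrix a *primitive on* $S\subseteq\{1,\dots,m\}$ if it agrees with the identity outside the $S\times S$ block. The last assertion below is Lemma 1 of [12].

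**Lemma 1.** *Let $2\le b\le m$, let $S^1,\dots,S^c$ be independent uniform $b$-element subsets of $\{1,\dots,m\}$, and put $\rho=\frac{b(b-1)}{m(m-1)}$. With probability at least*
$$1-4^{m-2}(1-\rho/2)^c,\tag{4}$$
*every $R\in O(m)$ equals $G_1\cdots G_c$, where $G_t$ is a primitive on $S^t$ determined by $R$ and $S^1,\dots,S^t$. In particular, if $\alpha>0$ and $c\ge\alpha m\ln(m)(m/b)^2$, this event has probability at least $1-m^{-(\alpha-2)}$.*

The proof is in Appendix A. As in [12], it uses Givens elimination, but work on a column may begin before the previous column is finished. Since $2/\rho\le4(m/b)^2$, the failure probability is at most $\delta$ once $c\ge4(m/b)^2(m\ln4+\ln(1/\delta))$. This saves the factor $\ln m$. We use the exact probability $\rho$ that a set contains a given pair. The value $b^2/m^2$ used in [12] overestimates it when $b<m$.

**Bounds on the weight spectrum.** Theorem 2 in the appendix of [12] transfers known singular value limits from a tall Gaussian matrix $\tilde W$ to its column normalization $\tilde WQ$, where $Q$ is positive and diagonal. The eigenvalue product inequalities used there can be omitted. Every unit vector $z$ satisfies $\min_iQ_{ii}\le\|Qz\|\le\max_iQ_{ii}$, and hence
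$$\sigma_{\min}(\tilde W)\min_iQ_{ii}\le\|\tilde WQz\|\le\sigma_{\max}(\tilde W)\max_iQ_{ii}.$$
This is the required transfer.

## 5 Related Work and Concluding Remarks

**Related work.** Isometries of the spectral norm on complex matrices go back to Schur [13]. Kadison [7] treated operator algebras, Arazy [2] treated Schatten classes, and Li and Tsing [10] treated unitarily invariant norms on real and complex rectangular matrices. Chan, Li and Sze [3] survey the subject. Reduction to a rank-one preserver theorem [11, 15] remains the method in recent work on neighbouring problems [5, 8]. A different route, through preservers of disjointness, handles Schatten isometries between matrix spaces of different sizes by a long computation [9].

The closest earlier argument known to us is Johnston's [6]. The plan of proving Frobenius invariance first, and then recognizing rank one by the equality $\sigma_1(W)=\|W\|_F$, appears there and is not ours. Writing a rank-one polynomial matrix as a column times a row is also a known device. It is applied to Toeplitz preservers in [1], and it parallels the classical use of bidegrees to find the automorphisms of a product of projective spaces. What we have not seen elsewhere is the combination of (1) and (2), which removes both the group argument and the preserver theorem.

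In Appendix A, overlapping the columns is an idea from systolic QR factorization [4]. The union bound over chains is a delay-sequence argument of the kind used in randomized routing [14].

**Concluding remarks.** Theorem 1 follows from the three facts in Section 3.1 by expanding one square and cancelling two linear forms. The proof relies on comparing the given norm with the Frobenius norm. It does not recover the classification in [10] for arbitrary unitarily invariant norms, which [12] neither states nor uses.

# Appendix

## A Proof of Lemma 1

**The schedule.** Extend the sets to an infinite independent sequence. Put $\tau(0,l)=0$ for all $l$. For $1\le k<l\le m$, let $\tau(k,l)$ be the first time
$$t>\max\{\tau(k-1,k),\,\tau(k-1,l)\}\quad\text{with}\quad\{k,l\}\subseteq S^t.\tag{5}$$
These times are almost surely finite and do not depend on $R$. The largest is $\tau(m-1,m)$, because $\tau(k,l)\le\tau(l-1,l)$ and $\tau(l-1,l)$ increases with $l$.

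**The elimination.** Start from $A=R$. At time $\tau(k,l)$, perform operation $(k,l)$: apply to rows $k,l$ of $A$ a $2\times2$ orthogonal matrix that makes the submatrix on rows and columns $k,l$ upper triangular with nonnegative diagonal. Operations due at the same time are performed in any fixed order.

By (5), row $l$ takes part in operations $(1,l),\dots,(l-1,l)$ in this order, and only afterwards in operations $(l,j)$ with $j>l$. By induction over the operations, rows $k$ and $l$ both vanish in columns $1,\dots,k-1$ when $(k,l)$ is performed. That operation keeps these zeros and creates $A_{lk}=0$.

The final $A$ is thus upper triangular. Each diagonal entry is nonnegative, by the last operation on its row. Since $A$ is also orthogonal, $A=I$.

Let $G_t^\top$ be the product of the operations at time $t$, or $I$ if there are none. Then $G_t$ is a primitive on $S^t$ determined by $R$ and $S^1,\dots,S^t$. If $\tau(m-1,m)\le c$, we obtain $G_c^\top\cdots G_1^\top R=I$, that is, $R=G_1\cdots G_c$.

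**The probability.** Starting at $(m-1,m)$, repeatedly step from $(k,l)$ to $(k-1,k)$ or $(k-1,l)$ until the first index is $1$. Read in reverse, each such path is a *chain* of $m-1$ pairs, and there are $2^{m-2}$ chains. The *waiting time* of a chain is the first time by which its pairs have appeared in order, in distinct sets of the sequence. Always stepping to a pair that attains the maximum in (5) gives a chain whose waiting time is $\tau(m-1,m)$.

For a fixed chain, each new set contains the awaited pair with probability $\rho$, independently of the past. With $B\sim\operatorname{Binomial}(c,\rho)$, the waiting time therefore exceeds $c$ with probability
$$\mathbb P(B\le m-2)\le2^{m-2}\,\mathbb E[2^{-B}]=2^{m-2}(1-\rho/2)^c.$$
A union bound over the chains proves (4).

**The constants.** The last assertion is vacuous for $\alpha\le2$, so let $\alpha>2$. Put $\kappa=\frac{m^2}{4(m-1)}$, and note that $\kappa\ge1$ and $\kappa\ge\frac{m+1}{4}$. Since $\frac{b-1}{b}\ge\frac12$, the hypothesis on $c$ gives
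$$\frac{\rho c}{2}\ge\alpha\kappa\ln m\ge\Big(\alpha-2+\frac{m+1}{2}\Big)\ln m.$$
Also $(16/m)^m\le e^{16/e}<512\le256m$, which rearranges to $4^{m-2}\le m^{(m+1)/2}$. The failure probability is therefore at most $4^{m-2}e^{-\rho c/2}\le m^{-(\alpha-2)}$. ∎
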